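\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=.89in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\im}{Im}

\title{When Is Spectral Pruning of a Trained Network Lossless?\\ The Role of the Initial Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which initializations allow the singular value bulk of a trained deep neural network (DNN) to be deleted without changing what its layers do to the activations seen in training. We do not assume that the learned weights are independent of the initial ones. We consider fully connected binary classifiers with an analytic Lipschitz activation and $N\times N$ hidden layers with Haar distributed initial singular vectors. Training consists of $n$ gradient evaluations under a non-degeneracy condition, which holds for single-example stochastic gradient descent when consecutive inputs are not orthogonal.

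For $N>4n$ we identify exactly the singular values that can be deleted. With orthogonal initialization all but $2n$ can be, and they are recognized without data. Adding a random matrix of rank $p$ to each pruned layer then recovers the output at any fixed input, with error $O(p^{-1/2})$ relative to the product of the layer norms. For fixed $n$ and $N\to\infty$, pruning by thresholds can be made lossless if and only if the initial singular value law is singular with respect to Lebesgue measure. In this limit, for Gaussian initialization, the Marchenko--Pastur threshold is optimal among all selections of $o(N)$ singular values, and its error is strictly positive. An arbitrarily fine rounding of the initial singular values makes exact pruning possible.
\end{abstract}

\tableofcontents

\section{Introduction}

Deep neural networks (DNNs) usually have many more weights than their tasks require. Random matrix theory (RMT) offers a way to find the superfluous ones without looking at data. The spectrum of a trained weight matrix often consists of a Marchenko--Pastur (MP) bulk and a few outliers \cite{MM,TSR}, which suggests deleting the bulk.

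Berlyand, Sandier, Shmalo and Zhang \cite{BSSZ} turned this idea into a pruning algorithm and supported it with a Pruning Theorem. They model a trained layer as $W=R+S$, with $R$ random and $S$ deterministic of fixed rank. Their bound is governed by a number $f_W$, the limiting distance between the pruned matrix and $S$. For Gaussian $R$ this number tends to $1$ as the signal grows, so the bound does not vanish. They ask which distribution of $R$ would make it small.

There is a second difficulty. In a trained network, $S$ and all the other layers are computed from $R$ by backpropagation, so they are not independent of $R$. Independence remains a supposition in the sequels \cite{BBOS1,BBOS2}. The first of these also reports that deleting small singular values harms vision transformers.

We therefore ask the following question about networks that have actually been trained. \emph{For which initializations can the bulk be deleted at no cost?} The answer depends on whether the spectrum of $R$ has a density, and not on the size of $R$.

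Our results concern fully connected binary classifiers of any depth and of width $N$, trained with $n$ gradient evaluations. The activation is analytic and Lipschitz, the initial singular vectors are Haar distributed, and the examples satisfy a non-degeneracy condition (Subsection \ref{sec:ass}). The cost of pruning a layer is the change in its action on the activations seen in training.

\begin{itemize}
\item \emph{Exact pruning} (Theorem \ref{thm:exact}). Let $N>4n$. An initial singular value of multiplicity $k>2n$ survives training with multiplicity exactly $k-2n$. Deleting the surviving singular values costs nothing, and they carry no further information about the data. For orthogonal initialization the pruned rank is at most $2n$, whatever the learning rates.

\item \emph{New inputs} (Theorem \ref{thm:acc}). Replace the deleted part of each layer by a random matrix of rank $p$. The output at any fixed input then changes by $O(p^{-1/2})$ in root mean square, relative to the product of the layer norms. The construction uses no data and no retraining.

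\item \emph{A dichotomy} (Theorem \ref{thm:dich}). Let $n$ be fixed, let $N\to\infty$, and let $\mu$ be the limiting law of the initial singular values. We compute the least cost of deleting almost all singular values by finitely many thresholds. It is zero if and only if $\mu$ is singular with respect to Lebesgue measure.

\item \emph{The MP threshold} (Theorem \ref{thm:MP}). In the same limit, for Gaussian initialization, no selection of $o(N)$ singular values beats the MP threshold, even with access to the data. Its cost is strictly positive. Rounding the initial singular values makes the cost exactly zero and leaves the limiting predictions unchanged (Corollary \ref{cor:round}).
\end{itemize}

Several earlier works are close to ours. Singular values and vectors of $R+S$ with independent $S$ were found in \cite{BGN}. Lauditi, Pehlevan and Bordelon \cite{LPB} use dynamical mean field theory to describe the outliers when $S$ comes from training and $R$ has i.i.d.\ entries. Yaras et al.\ \cite{Yaras} showed that orthogonally initialized deep \emph{linear} networks keep a repeated singular value, and used this for compression. Xu et al.\ \cite{Xu} obtained an approximate nonlinear analogue at small initialization. Wang, Wang and Ziyin \cite{WWZ} compress analytic networks without data by a non-spectral method, to a width of order $(\log(1/\varepsilon))^d$ in input dimension $d$. Replacing an inactive part of a layer by fresh noise appears in work of Vaintrob and H\"anni \cite{VH} on Bayesian networks. To our knowledge, neither exact spectral pruning of trained nonlinear networks nor a characterization of the initializations that permit it was known.

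We borrow two tools. The first is sequential conditioning of a random matrix, as used for message passing \cite{RSF,Fan}, for simulation \cite{Lu} and for wide networks \cite{YH}. The second is the theory of Aronszajn and Donoghue \cite{Aron,Don}, extended to finite rank by Liaw and Treil \cite{LT}. It says that a perturbation moves spectral mass off the singular spectrum but cannot empty the absolutely continuous spectrum. For rank greater than one, the form we need requires a full-rank condition. Our main step is to prove that nonlinear backpropagation satisfies it.

Section \ref{sec:back} describes the networks and their training. Section \ref{sec:alg} gives the pruning algorithm, and Section \ref{sec:math} states the theorems. Known results and all proofs are in the appendices. We report no experiments.

\section{Background on Deep Learning}\label{sec:back}

An object $s\in\R^d$ has a label $y\in\{-1,1\}$. The DNN has depth $L\ge2$ and parameters $\alpha=(W_1,\dots,W_L,a)$. Here $W_1$ is $N\times d$, the \emph{hidden matrices} $W_2,\dots,W_L$ are $N\times N$, and $a\in\R^N$. The activation $\lambda$ acts coordinatewise, and
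\[
z^1=W_1s,\qquad h^l=\lambda(z^l),\qquad z^l=W_lh^{l-1}\quad(2\le l\le L),\qquad X(s,\alpha)=\tfrac1N a^Th^L .
\]
The classification confidence is $\delta X(s,\alpha)=yX(s,\alpha)$. We use the cross-entropy loss $\ell=\log(1+e^{-yX})$, whose derivative $\ell'$ in $X$ never vanishes. Only the hidden matrices are pruned.

Backpropagation computes
\[
b^L=a,\qquad g^l=\lambda'(z^l)\odot b^l,\qquad b^{l-1}=W_l^Tg^l,
\]
where $\odot$ is the coordinatewise product. In the feature learning scaling of \cite{YH}, one example gives the update direction
\[
\nabla=\ell'\cdot\Big(g^1s^T,\ \tfrac1Ng^2(h^1)^T,\ \dots,\ \tfrac1Ng^L(h^{L-1})^T,\ h^L\Big).
\]

Training starts from $\alpha_0$ and processes fixed examples $(s_1,y_1),\dots,(s_n,y_n)$, which may repeat. Example $t$ is evaluated at the parameters $\alpha_t$, and a subscript $t$ marks the resulting quantities. We allow any rule
\begin{equation}\label{eq:train}
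\alpha_t=\gamma_t\alpha_0-\sum_{j<t}c_{tj}\nabla_j,\qquad 1\le t\le n+1,
\end{equation}
with deterministic $c_{tj}$ and $\gamma_t>0$. Stochastic gradient descent (SGD) with learning rates $\eta_j$ is the case $\gamma_t=1$, $c_{tj}=\eta_j$. Momentum, mini-batches and weight decay also have this form. The trained network is $\alpha=\alpha_{n+1}$. After rescaling $\alpha_0$ we may take $\gamma_{n+1}=1$.

When discussing one hidden layer $l$, we write $R$ and $W$ for its initial and trained matrices, and put $h_t=h_t^{l-1}$ and $g_t=g_t^l$. Then
\begin{equation}\label{eq:W}
W=R+S,\qquad S=-\frac1N\sum_{t=1}^n\chi_t\,g_th_t^T,\qquad \chi_t=c_{n+1,t}\,\ell'_t .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

\section{The Pruning Algorithm}\label{sec:alg}

Let $N_\tau$ be the multiplicity of $\tau$ as a singular value of $R$. We call $\tau$ \emph{crowded} if $N_\tau>2n$. For an orthogonal matrix with $N>2n$, the only crowded value is $1$.

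\begin{algorithm}[h]
\caption{Pruning one trained hidden layer}\label{alg}
\begin{algorithmic}[1]
\Require The trained matrix $W$, the list of crowded values, and an integer $p\ge1$.
\State Compute the singular value decomposition $W=\sum_i\sigma_iu_iv_i^T$.
\State Delete every term whose $\sigma_i$ is a crowded value. Call the result $W'$.
\State Let $Q$ and $P$ be the orthogonal projections onto the retained $u_i$ and $v_i$, respectively.
\State Let $N'$ be the number of deleted terms and $\bar\sigma^2$ the mean of their $\sigma_i^2$.
\State Draw $G_1\in\R^{N\times p}$ and $G_2\in\R^{p\times N}$ with independent $\mathcal N(0,1/N')$ and $\mathcal N(0,1/p)$ entries.
\State Return the \emph{pruned} matrix $W'$ and the \emph{refilled} matrix $W''=W'+\bar\sigma(I-Q)G_1G_2(I-P)$.
\end{algorithmic}
\end{algorithm}

The algorithm does not see the examples, the other layers or the singular vectors of $R$. Unlike MP pruning, it retains singular values on both sides of the bulk.

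\section{Mathematical underpinning of the algorithm}\label{sec:math}

\subsection{Assumptions on the activation, the random matrix $R$ and the training}\label{sec:ass}

\noindent\textbf{Assumption 1.} The activation $\lambda$ is real analytic and not affine, $\lambda(0)=0$, and $\kappa:=\sup|\lambda'|<\infty$.

\smallskip
Examples are $\tanh$, GELU, SiLU and shifted softplus. ReLU and the absolute value are not covered. Since $\lambda'$ is bounded and not constant, it is not affine either.

\medskip
\noindent\textbf{Assumption 2.} The initial hidden matrices are $R_l=U_lD_lV_l^T$, with $U_l,V_l$ Haar orthogonal and $D_l$ diagonal with positive entries. The initial $W_1$ and $a$ have i.i.d.\ centered Gaussian entries of fixed positive variance. All these objects are independent.

\smallskip
This includes orthogonal initialization, where $D_l=I$. It also includes \emph{Gaussian initialization}, where $R_l$ has i.i.d.\ $\mathcal N(0,1/N)$ entries.

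\medskip
\noindent\textbf{Assumption 3.} For every $t\le n$ we have $c_{n+1,t}\neq0$, and one of the following holds:
\[
s_t\notin\operatorname{span}\{s_j:j<t\},\qquad\text{or}\qquad t\ge2\ \text{ and }\ c_{t,t-1}\,s_{t-1}^Ts_t\neq0 .
\]

The second alternative covers single-example SGD over any number of epochs, provided that consecutive inputs are not orthogonal. The first covers mini-batches when all inputs are linearly independent.

The last assumption is used only for limits.

\medskip
\noindent\textbf{Assumption 4.} The depth, $n$, the examples and the coefficients in \eqref{eq:train} are fixed, and $N\to\infty$. The norms $\|D_l\|$ are bounded by a constant with probability tending to one. The empirical law of the entries of $D_l$ converges weakly in probability to a deterministic law $\mu_l\neq\delta_0$.

\subsection{Key technical Lemma: training reaches every singular subspace}

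Fix a hidden layer and let $\hat h_t=V^Th_t$ and $\hat g_t=U^Tg_t$. Write $D_j$ for the $j$th diagonal entry of its matrix $D$, and let $J_\tau=\{j:D_j=\tau\}$.

\begin{lem}\label{lem:key}
Let Assumptions 1--3 hold and let $N>4n$. Almost surely, for every $\tau$, the restrictions of the $2n$ vectors $\hat h_1,\hat g_1,\dots,\hat h_n,\hat g_n$ to $J_\tau$ have rank $\min(N_\tau,2n)$.
\end{lem}

The proof is in Subsection \ref{pf:key}. It is where the nonlinearity of $\lambda$ enters.

\subsection{Exact Pruning Theorem for DNNs of any depth}

\begin{thm}[Exact Pruning Theorem]\label{thm:exact}
Let Assumptions 1--3 hold and let $N>4n$. Almost surely, the following hold in every hidden layer.
\begin{enumerate}
\item[(i)] Each crowded value $\tau$ is a singular value of $W$ of multiplicity exactly $N_\tau-2n$. Hence Algorithm \ref{alg} retains exactly
\[
r=\sum_\tau\min(N_\tau,2n)
\]
terms. For orthogonal initialization, $r=2n$.
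\item[(ii)] For all $t\le n$,
\begin{equation}\label{eq:lossless}
W'h_t=Wh_t,\qquad W'^Tg_t=W^Tg_t .
\end{equation}
Deleting any further nonzero term violates \eqref{eq:lossless}.
\item[(iii)] Let $\mathcal F$ be generated by the trained $W_1$ and $a$ and by $D_l,W_l',P_l,Q_l$ for all $l$. Given $\mathcal F$, the deleted parts $W_l-W_l'$ are independent. Each has the law of $U'D'V'^T$, where $D'$ lists the deleted singular values, and $U',V'$ are independent uniformly random orthonormal bases of $\ker Q$ and $\ker P$.
\end{enumerate}
\end{thm}

The proof is in Subsection \ref{pf:exact}.

\begin{remark}
The conditional law in (iii) does not involve the examples. The retained parameters are therefore a sufficient statistic for the training data. This proves a form of the signal plus independent noise model postulated in \cite{BSSZ,BBOS1,BBOS2}. The signal is not $S$, however. It is $W'=S+RP$, which includes the part of the initialization that training has used. For orthogonal initialization $\|W'-S\|=1$ although \eqref{eq:lossless} is exact. So lossless pruning does not require $f_W$ to be small.
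\end{remark}

\begin{remark}
The theorem allows $n$ to be proportional to $N$ and needs no lower bound on the size of $S$. It does not cover $n\ge N/4$. It also assumes exact arithmetic, since it gives no lower bound on the distance from a retained singular value to a crowded one. For fixed $n$, Theorem \ref{thm:dich}(ii) allows a tolerance independent of $N$.
\end{remark}

\subsection{Pruning Theorem for accuracy}

The activations of the final network, in particular at new inputs, may have components in $\ker P$. By Theorem \ref{thm:exact}(iii), the deleted part turns these components into isotropic noise. The refill restores the size of this noise. Let $\alpha''$ be $\alpha$ with each hidden matrix $W_l$ replaced by $W_l''$, and put
\[
M(s)=\frac{\kappa^L}{N}\,\|a\|\,\|W_1s\|\prod_{l=2}^L\|W_l\| .
\]
This is the usual product bound on $|X(s,\alpha)|$. It is $\mathcal F$-measurable, and under Assumption 4 it is bounded in probability.

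\begin{thm}[Pruning Theorem for accuracy]\label{thm:acc}
Let Assumptions 1--3 hold, let $N>4n$, and let $1\le p\le N-r$ in every hidden layer. For every fixed $s\in\R^d$,
\begin{equation}\label{eq:acc}
\E\Big[\big|X(s,\alpha'')-X(s,\alpha)\big|^2\ \Big|\ \mathcal F\Big]\le\frac{49L^2M(s)^2}{p}.
\end{equation}
In particular, let $T'$ be a fixed test set and let $E>0$. Consider the fraction of $s\in T'$ with $\delta X(s,\alpha)\ge E$ and $\delta X(s,\alpha'')\le0$. Its conditional expectation is at most $49L^2\max_{s\in T'}M(s)^2/(pE^2)$.
\end{thm}

The proof is in Subsection \ref{pf:acc}. For orthogonal initialization, the hidden matrices of $\alpha''$ have rank at most $2n+p$. The test objects need not resemble the training objects.

\subsection{Which initializations allow lossless pruning}

Fix a hidden layer and let $\mu=\mu_l$. For a set $I$ of retained indices, let $W_I=\sum_{i\in I}\sigma_iu_iv_i^T$, and define the \emph{pruning error}
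\[
\cE(I)=\frac1N\sum_{t=1}^n\|(W-W_I)h_t\|^2 .
\]
Changing the retained singular values can only increase this error. The lower bounds below therefore also apply to singular value shrinkage.

\begin{thm}[Dichotomy]\label{thm:dich}
Let Assumptions 1--4 hold. There is a constant $\Lambda\ge0$, given by \eqref{eq:Lambda}, with the following properties.
\begin{enumerate}
\item[(i)] $\Lambda=0$ if and only if $\mu$ is singular with respect to Lebesgue measure.
\item[(ii)] For all $\varepsilon,\delta>0$ there is a deterministic finite union of intervals such that deleting the singular values in it gives $|I|\le\varepsilon N$ and $\cE(I)\le\Lambda+\delta$, with probability tending to one. If $\mu$ is singular, one may take any sufficiently small closed $\eta$-neighborhood of a compact set that depends only on $\mu$ and $\varepsilon$.
\item[(iii)] For every $\delta>0$ there is $\varepsilon>0$ such that, for each fixed $k$, the following holds with probability tending to one. Whenever $A$ is a union of at most $k$ intervals and $I=\{i:\sigma_i\in A\}$ has at most $\varepsilon N$ elements, $\cE(I)\ge\Lambda-\delta$.
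\end{enumerate}
\end{thm}

For Gaussian initialization we can remove the restriction to intervals. The MP edge is then $\sqrt{\lambda_+}=2$.

\begin{thm}[The MP threshold is optimal but not lossless]\label{thm:MP}
Let Assumptions 1--4 hold, and let the layer have Gaussian initialization. Then $\Lambda>0$. The set $I_{\rm MP}=\{i:\sigma_i>2\}$ satisfies $|I_{\rm MP}|/N\to0$ and $\cE(I_{\rm MP})\to\Lambda$ in probability. For every sequence $r_N=o(N)$ and every $\delta>0$,
\[
\PP\Big(\min_{|I|\le r_N}\cE(I)\ge\Lambda-\delta\Big)\to1 .
\]
\end{thm}

\begin{cor}[Rounding the initial spectrum]\label{cor:round}
Let Assumptions 1--3 hold and let $N>4n$. Start from Gaussian initialization, and before training round every singular value of every hidden matrix up to a multiple of $1/q$, where $q$ is a positive integer. This moves each matrix by at most $1/q$ in operator norm. Almost surely on the event that all initial hidden norms are at most $3$, Algorithm \ref{alg} retains at most $6nq$ terms per layer and has zero pruning error.

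If Assumption 4 holds and $q=q_N\to\infty$, however slowly, then for each $s$ the trained output $X(s,\alpha)$ has the same deterministic limit with and without rounding.
\end{cor}

These three results are proved in Appendix \ref{app:limit}.

\begin{remark}
The rounded matrices still obey the MP law when $q_N\to\infty$. So the bound on the number of intervals in Theorem \ref{thm:dich}(iii) cannot be dropped in general, and the proof of Theorem \ref{thm:MP} must use the local spacing of Gaussian singular values. Both lower bounds concern the error $\cE$ of a layer. They do not assert that the accuracy drops on every task.
\end{remark}

\subsection{Simple example: one hidden matrix and one step}

\begin{ex}
Let $L=2$ and $n=1$. Let $H$ be the limit of $\|h_1\|^2/N$ and $\theta$ the limit of $\|S\|$. The initial $a$ is centered and independent of $Rh_1$, so $g_1$ and $Rh_1$ are asymptotically orthogonal. The function $f$ of Subsection \ref{pf:dich} is then $Hm/(1-\theta^2m^2)$. For Gaussian initialization this gives
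\[
\Lambda=\begin{cases}H(1+\theta^2),&\theta\le1,\\ H(\theta^{-2}+\theta^{-4}),&\theta>1,\end{cases}
\]
in agreement with the formulas of \cite{BGN}. Since $\|Wh_1\|^2/N\to H(1+\theta^2)$, MP pruning erases the whole vector $Wh_1$ when $\theta\le1$.

For orthogonal initialization, exactly two singular values leave $1$. Their limits are $\sqrt{1+\theta^2/4}\pm\theta/2$. Retaining these two gives zero error for every $\theta>0$. One of them lies below the bulk, where a one-sided threshold would delete it.
\end{ex}

\appendix

\section{Some known results}\label{app:known}

\subsection{Conditioning Haar matrices}\label{known:haar}

Consider finitely many independent Haar orthogonal matrices. A \emph{query} reveals $Ov$ or $O^Tv$, where $O$ is one of them and $v$ is determined by the past. Given the past, the matrices are independent, and each is uniform among the orthogonal matrices consistent with the answers \cite{RSF,Lu}.

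Suppose that the past information on $O$ is $OA=B$, where $A$ has full column rank. We call the ranges of $A$ and $B$ the \emph{known subspaces}. Write $v=Ac+v^\perp$ with $A^Tv^\perp=0$. Then we may represent the answer as
\begin{equation}\label{eq:dice}
Ov=Bc+\|v^\perp\|\frac{\Pi\zeta}{\|\Pi\zeta\|},\qquad \Pi=I-B(B^TB)^{-1}B^T,
\end{equation}
with $\zeta$ a standard Gaussian vector independent of the past. The same holds for $O^T$, with $A$ and $B$ exchanged. We call the query \emph{fresh} if $v^\perp\neq0$.

\subsection{Convergence of empirical laws}\label{known:W2}

We say that finitely many vectors in $\R^N$ \emph{converge} if the joint empirical law of their coordinates converges in probability, in the quadratic Wasserstein distance, to a deterministic law. Their inner products divided by $N$ then converge. Convergence is preserved by continuous coordinatewise maps of at most linear growth, and by linear combinations whose coefficients converge in probability to constants. Adjoining an independent standard Gaussian vector adjoins an independent $\mathcal N(0,1)$ variable to the limit. See the appendix of \cite{Fan} on Wasserstein convergence.

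\subsection{Boundary values of Stieltjes transforms}\label{known:st}

Let $\omega$ be a finite positive measure on $\R$, and let $m_\omega(z)=\int(x-z)^{-1}d\omega(x)$. For Lebesgue almost every $x$, the limit $m_\omega(x+i0)$ exists and is finite, and $\pi^{-1}\im m_\omega(x+i0)$ is the density of the absolutely continuous part of $\omega$. The singular part is carried by the set where $\im m_\omega(x+i\eta)\to\infty$ as $\eta\downarrow0$ \cite[Section 3.4]{Tes}. Consequently $\omega$ gives no mass to the set where $\im m_\omega(x+i\eta)\to0$.

\subsection{Singular values of Gaussian matrices}\label{known:lag}

Superpose the singular values of independent standard real Gaussian matrices of sizes $N\times N$ and $(N+1)\times(N+1)$. The points in even positions have the law of the singular values of a standard complex Gaussian $N\times N$ matrix \cite{FR}. The latter form a determinantal process with Hermitian kernel, so the number of them in an interval is a sum of independent Bernoulli variables \cite{HKPV}. After division of the singular values by $\sqrt N$, their normalized mean density converges to $\pi^{-1}\sqrt{4-x^2}$, uniformly on compact subsets of $(0,2)$ \cite{For}.

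We also use the following standard fact. If $\zeta_1,\dots,\zeta_K$ are independent standard Gaussian vectors in $\R^k$ and $K\ge k+4$, then $\E\|(\sum_j\zeta_j\zeta_j^T)^{-1}\|^2<\infty$.

\section{Proofs of the Pruning Theorems at finite width}

In this appendix we condition on the matrices $D_l$.

\subsection{Proof of the key technical Lemma \ref{lem:key}}\label{pf:key}

We reveal the randomness in the order in which training uses it. First reveal the initial $a$. For example $t$, reveal the product of the initial $W_1$ with $s_t$. Then make the forward queries
\[
\hat h_t=V^Th_t,\qquad Rh_t=U(D\hat h_t)
\]
in layers $2,\dots,L$, followed by the backward queries
\[
\hat g_t=U^Tg_t,\qquad R^Tg_t=V(D\hat g_t)
\]
in layers $L,\dots,2$.

The known subspaces of $V_l$ are the span $\cV_l$ of the revealed $h_j$ and $R^Tg_j$, and the span of the corresponding $\hat h_j$ and $D\hat g_j$. Those of $U_l$ are the span $\cU_l$ of the revealed $Rh_j$ and $g_j$, and the span of the corresponding $D\hat h_j$ and $\hat g_j$. Before any query, the known subspaces of the queried matrix have dimension at most $2n-1$.

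Let $\cK$ be a subspace of dimension at most $2n-1$. Call a random vector \emph{spherical over $\cK$} if it equals $x_0+\rho u$, where $x_0\in\cK$, $\rho>0$, and $u$ is uniform on the unit sphere of $\cK^\perp$. By \eqref{eq:dice}, the answer to a fresh query is, given the past, spherical over the known subspace on its side.

For $l\ge2$, the vector $z_t^l$ differs from $\gamma_tR_lh_t^{l-1}$ by a known element of $\cU_l$. It is therefore also spherical over $\cU_l$ when the corresponding query is fresh. Likewise $b_t^{l-1}$ is spherical over $\cV_l$. In both statements the subspace is the one just before the query.

\begin{lem}\label{lem:sphere}
Let $N>4n$ and let $x$ be spherical over $\cK$. Let $\psi(x)=(\psi_j(x_j))_{j\le N}$, with each $\psi_j$ real analytic on $\R$.
\begin{enumerate}
\item[(a)] If no $\psi_j$ is constant, then $\psi(x)$ almost surely avoids any fixed subspace of dimension at most $2n$. This also holds if $x$ has a density on $\R^N$.
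\item[(b)] If no $\psi_j$ is affine, then almost surely $\psi(x)\notin\cK+\R x$.
\end{enumerate}
\end{lem}

\begin{proof}
The vector $x$ lies on a connected analytic manifold of dimension at least $N-2n>2n$. In (b), no point of this manifold belongs to $\cK$. Each bad event is therefore the zero set of a Gram determinant, which is analytic in $x$. If it has positive probability, it is the whole manifold.

In case (a), $\psi$ then maps the manifold smoothly into a space of dimension at most $2n$. In case (b), write $\psi(x)=w(x)+c(x)x$ with $w(x)\in\cK$. Then $(w,c)$ is a smooth map into a space of dimension at most $2n$.

Both maps have countable fibers, because each equation $\psi_j(x_j)=\text{const}$, respectively $\psi_j(x_j)-cx_j=\text{const}$, has countably many solutions. But a smooth map into a space of smaller dimension has an uncountable fiber, by the constant rank theorem at a point of maximal rank. This is a contradiction.
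\end{proof}

\begin{lem}\label{lem:coord}
Let $x$ be one of the vectors $z_t^l$ or $a_t$. If the law of $x$ has no atoms, then neither does the law of any coordinate of $x$.
\end{lem}

\begin{proof}
The vector $x$ is an analytic function of the initial $(W_1,(U_l,V_l)_l,a)$ on $\R^{N\times d}\times O(N)^{2L-2}\times\R^N$. If $\PP(x_j=c)>0$, then $x_j\equiv c$ on a connected component. Permuting the neurons of the relevant layer permutes the coordinates of $x$. Even permutations preserve each component and act transitively on the neurons. So $x\equiv(c,\dots,c)$ on that component, and $x$ has an atom.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
We show by induction on $t$ that almost surely every query is fresh, and that no coordinate of $a_t$ or $\lambda'(z_t^l)$ vanishes. The function $\lambda'$ has countably many zeros. By Lemma \ref{lem:coord}, the second claim thus follows once $a_t$ and $z_t^l$ have no atoms.

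\emph{Step 1: the vector $a_t$.} If $c_{tj}=0$ for all $j<t$, then $a_t$ is Gaussian. Otherwise let $j$ be the last index with $c_{tj}\neq0$. Then $a_t=\omega-c_{tj}\ell_j'\lambda(z_j^L)$, where $\omega$ is known before $z_j^L$ is revealed. For $a_t$ to equal a given vector, $\lambda(z_j^L)$ would have to lie in a known line. This has probability zero by Lemma \ref{lem:sphere}(a).

\emph{Step 2: the first layer.} Suppose $s_t$ is outside the span of the earlier inputs. Then $z_t^1$ has a conditional density, and $h_t^1\notin\cV_2$ by Lemma \ref{lem:sphere}(a).

Otherwise, condition on the past just before the last query of example $t-1$, and let $\cK$ be the space $\cV_2$ at that moment. The vector $x=b_{t-1}^1$ is spherical over $\cK$, and after the query $\cV_2=\cK+\R x$. By \eqref{eq:train},
\begin{equation}\label{eq:first}
z_t^1=\omega-c_{t,t-1}\,\ell'_{t-1}\,(s_{t-1}^Ts_t)\ \lambda'(z_{t-1}^1)\odot x,
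\end{equation}
with $\omega$ known. The coefficient of every $x_j$ is known and nonzero, by Assumption 3 and the induction hypothesis. Hence $z_t^1$ has no atoms. Since $\lambda$ is not affine, Lemma \ref{lem:sphere}(b) gives $h_t^1\notin\cV_2$.

\emph{Step 3: the forward pass.} Suppose $h_t^{l-1}\notin\cV_l$. Then $\hat h_t$ is spherical. Since all $D_j>0$, Lemma \ref{lem:sphere}(a) shows that the query $U(D\hat h_t)$ is fresh. So $z_t^l$ is spherical and has no atoms. If $l<L$, Lemma \ref{lem:sphere}(a) gives $h_t^l\notin\cV_{l+1}$.

\emph{Step 4: the last layer.} Let $\cK$ be the space $\cU_L$ just before $z_t^L$ is revealed. Afterwards $\cU_L=\cK+\R z_t^L$. The vector $a_t$ is known beforehand and has no zero coordinate, and $\lambda'$ is not affine. By Lemma \ref{lem:sphere}(b), $g_t^L=a_t\odot\lambda'(z_t^L)\notin\cU_L$.

\emph{Step 5: the backward pass.} Suppose $g_t^l\notin\cU_l$. As in Step 3, $\hat g_t$ is spherical, the query $V(D\hat g_t)$ is fresh, and $b_t^{l-1}$ is spherical. If $l>2$, Lemma \ref{lem:sphere}(a) gives $g_t^{l-1}=\lambda'(z_t^{l-1})\odot b_t^{l-1}\notin\cU_{l-1}$. This completes the induction.

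\emph{Step 6: restriction to $J_\tau$.} Let $x$ be a member of the list $\hat h_1,\hat g_1,\dots,\hat h_n,\hat g_n$. Suppose that the restrictions of its predecessors do not span $\R^{J_\tau}$. Choose, as a function of the past, a vector $e\ne0$ supported on $J_\tau$ and orthogonal to all predecessors. Since $De=\tau e$, the vector $e$ is orthogonal to the known subspace over which $x$ is spherical. Thus $e^Tx\neq0$ almost surely, and $x$ raises the rank of the restrictions by one.
\end{proof}

\subsection{Proof of the Exact Pruning Theorem \ref{thm:exact}}\label{pf:exact}

Let $Wv=\sigma u$ and $W^Tu=\sigma v$, with $\sigma\geq 0$ and $u,v$ unit vectors. Put $\hat u=U^Tu$ and $\hat v=V^Tv$. By \eqref{eq:W},
\begin{equation}\label{eq:pair}
D\hat v-\sigma\hat u=\frac1N\sum_t\chi_t(h_t^Tv)\,\hat g_t,\qquad
D\hat u-\sigma\hat v=\frac1N\sum_t\chi_t(g_t^Tu)\,\hat h_t .
\end{equation}
Call the pair $(u,v)$ \emph{idle} if $h_t^Tv=g_t^Tu=0$ for all $t$.

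Suppose that $\sigma=\tau$ is crowded. Restrict the two equations in \eqref{eq:pair} to $J_\tau$ and add them. The left sides cancel. By Lemma \ref{lem:key}, the $2n$ restricted vectors on the right are linearly independent. Since every $\chi_t\ne0$, the pair is idle.

Conversely, for an idle pair the right sides of \eqref{eq:pair} vanish. Then $\sigma$ equals some entry $\tau$ of $D$, and $\hat u=\hat v$ is supported on $J_\tau$ and orthogonal to all $\hat h_t,\hat g_t$. Every such unit vector gives an idle pair. By Lemma \ref{lem:key}, these vectors span a space of dimension $\max(N_\tau-2n,0)$.

So the idle pairs are exactly those with a crowded singular value, and (i) follows. A set of nonzero terms can be deleted without violating \eqref{eq:lossless} exactly when each of them is idle, because the singular vectors are orthonormal. This proves (ii).

For (iii), let $\cK^*$ be the span of all restrictions of the $\hat h_t,\hat g_t$ to the sets $J_\tau$, extended by zero. Let $\Pi^*$ be the projection onto it. The space $\cK^*$ is invariant under $D$ and contains every $\hat h_t,\hat g_t,D\hat h_t,D\hat g_t$. By the description of the idle pairs,
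\[
P=V\Pi^*V^T,\qquad Q=U\Pi^*U^T,\qquad W'=S+UD\Pi^*V^T,\qquad W-W'=UD(I-\Pi^*)V^T .
\]

After training, query $U$ and $V$ on a basis of $\cK^*$ in every layer, and reveal the rest of the initial $W_1$. This determines all generators of $\mathcal F$. By Subsection \ref{known:haar}, the restrictions of $U$ and $V$ to $(\cK^*)^\perp$ are then uniform isometries onto $\ker Q$ and $\ker P$, independent of each other and across layers. This gives the stated law conditionally on everything revealed. That law is $\mathcal F$-measurable, so it is also the conditional law given $\mathcal F$. \qed

\subsection{Proof of the Pruning Theorem for accuracy}\label{pf:acc}

All expectations are conditional on $\mathcal F$. In layer $l$, let $\xi_l$ be a centered Gaussian vector with covariance $(I-Q_l)/N_l'$, so that $\E\|\xi_l\|^2=1$. Define
\[
T_l(h)=W_l'h+\bar\sigma_l\|(I-P_l)h\|\,\xi_l,\qquad
\Phi_L(z)=\tfrac1Na^T\lambda(z),\qquad
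\Phi_{l-1}(z)=\E\,\Phi_l\big(T_l(\lambda(z))\big).
\]
Since $W_l'=W_lP_l$ and $\bar\sigma_l\le\|W_l\|$, we have $\E\|T_l(h)-T_l(h')\|^2\le\|W_l\|^2\|h-h'\|^2$. Hence $\Phi_l$ is Lipschitz with constant
\[
A_l=\kappa^{L-l+1}\frac{\|a\|}{N}\prod_{j>l}\|W_j\|.
\]

Fix $h$, drop the layer index on the matrices, and put $\varrho=\|(I-P)h\|$. The Gaussian Poincar\'e inequality shows that $\Phi_l(T_l(h))$ has standard deviation at most $A_l\bar\sigma\varrho/\sqrt{N'}$. We now couple each of $W''h$ and $Wh$ with $T_l(h)$. We use the inequality
\begin{equation}\label{eq:sqrt}
\E\big(\sqrt Z-\sqrt{\E Z}\big)^2\le\operatorname{Var}(Z)/\E Z\qquad(Z\ge0,\ \E Z>0).
\end{equation}

The vector $W''h$ has the law of $W'h+\bar\sigma\|G_2(I-P)h\|\xi$. By \eqref{eq:sqrt}, this is within $L^2$ distance $\bar\sigma\varrho\sqrt{2/p}$ of $T_l(h)$.

By Theorem \ref{thm:exact}(iii), $Wh$ has the law of $W'h+\varrho\|D'u\|\,\xi/\|\xi\|$, where $u$ is uniform on the unit sphere of $\R^{N'}$. We have $\E\|D'u\|^2=\bar\sigma^2$ and
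\[
\operatorname{Var}\|D'u\|^2\le2\operatorname{tr}(D'^4)/N'^2\le2\|W\|^2\bar\sigma^2/N' .
\]
Apply \eqref{eq:sqrt} to $\|D'u\|^2$ and to $\|\xi\|^2$. The $L^2$ distance from $T_l(h)$ is then at most $2\sqrt2\,\|W\|\varrho/\sqrt{N'}$.

In either network, layer $l$ is independent of the activation $h^{l-1}$ at the fixed input $s$. Since $p\le N'$, the bounds above give
\[
\big\|\Phi_l(z^l)-\Phi_{l-1}(z^{l-1})\big\|_{L^2}\le c\,A_l\|W_l\|\,\big(\E\|h^{l-1}\|^2\big)^{1/2}p^{-1/2},
\]
with $c=1+2\sqrt2$ for $\alpha$ and $c=1+\sqrt2$ for $\alpha''$. In both networks $\E\|h^l\|^2\le\kappa^2\|W_l\|^2\,\E\|h^{l-1}\|^2$, so the right side is at most $cM(s)p^{-1/2}$.

Summing over $l$, each output is within $L^2$ distance $cLM(s)p^{-1/2}$ of the same number $\Phi_1(W_1s)$. Since $2+3\sqrt2<7$, this proves \eqref{eq:acc}. The statement on accuracy follows from Chebyshev's inequality. \qed

\section{Proofs of the results at large width}\label{app:limit}

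In this appendix, $c$ and $C$ denote positive constants independent of $N$.

\subsection{The training vectors in the singular basis}

Fix a hidden layer. Let $w_j\in\R^{2n}$ consist of the $j$th coordinates of $\hat h_1,\hat g_1,\dots,\hat h_n,\hat g_n$, in this order. The next lemma is a quantitative counterpart of Lemma \ref{lem:key}.

\begin{lem}\label{lem:limit}
Let Assumptions 1--4 hold.
\begin{enumerate}
\item[(a)] Each $\chi_t$ converges in probability to a nonzero constant. For each $s$, $X(s,\alpha)$ converges in probability to a constant. These constants depend on the $D_l$ only through the $\mu_l$.
\item[(b)] We may write $w_j=\mathsf L_N(D_j)\zeta_j$ for all $j\le N$, where the $\zeta_j$ are i.i.d.\ standard Gaussian vectors in $\R^{2n}$, independent of $D$. Here $\mathsf L_N(x)$ is a random lower triangular matrix of polynomials of degree at most $2n$. Its coefficients converge in probability to those of a deterministic $\mathsf L(x)$, whose diagonal entries are positive constants.
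\end{enumerate}
\end{lem}

\begin{proof}
Use the queries of Subsection \ref{pf:key}, each represented by \eqref{eq:dice} with a new Gaussian vector. Group the vectors into families. There is one family for each layer of neurons. There is also one for each singular basis, consisting of the diagonal of $D$ and the vectors $\hat h_t,\hat g_t,D\hat h_t,D\hat g_t$. Each new Gaussian vector joins the family of the answer.

We show by induction that every family converges in the sense of Subsection \ref{known:W2}, and that the vectors spanning each known subspace have a nonsingular limiting Gram matrix. Bars denote limiting random variables.

The coordinatewise operations are $z\mapsto\lambda(z)$, $(z,b)\mapsto\lambda'(z)b$ and multiplication by the bounded entries of $D$. They preserve convergence. The scalar coefficients, including $\ell_t'$, are continuous functions of normalized inner products, so they converge. The limit of $\ell_t'$ is nonzero. The product of the initial $W_1$ with $s_t$ is a fixed combination of the earlier products plus a multiple of a new Gaussian vector.

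For a query $v$, the induction hypothesis shows that the coefficient vector $c$ in \eqref{eq:dice} converges. It also shows that $(B^TB)^{-1}B^T\zeta\to0$ and that $\|v^\perp\|/\|\Pi\zeta\|\to\rho$. Here $\rho$ is the $L^2$ distance from $\bar v$ to the span of the limits of the columns of $A$. So the answer is a linear combination of $\zeta$ and the columns of $B$, with convergent coefficients. Its limit is a combination of earlier variables plus $\rho\bar\zeta$, with $\bar\zeta$ a new independent Gaussian variable. It remains to show that $\rho>0$ for every training query.

Suppose that $\bar v=\psi(\omega,\bar\zeta)$ is continuous in a Gaussian variable $\bar\zeta$, where $\omega$ collects the variables of the same family that precede $\bar\zeta$. We use two observations.
\begin{itemize}
\item[(A)] If $\psi(\omega,\cdot)$ is nonconstant with positive probability, then $\bar v$ is not a function of $\omega$.
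\item[(B)] If $\psi(\omega,\cdot)$ is non-affine with positive probability, then $\bar v$ is not a function of $\omega$ plus a multiple of $\bar\zeta$.
\end{itemize}
These replace the two parts of Lemma \ref{lem:sphere}, as follows.

First, $\bar a_t$ is not almost surely zero. It is Gaussian, or else (A) applies to the new Gaussian variable in $\bar z_j^L$, for the last $j$ with $c_{tj}\neq0$.

If $s_t$ is outside the span of the earlier inputs, then $\bar z_t^1$ contains a new Gaussian variable, and (A) applies to $\bar h_t^1$. Otherwise, by \eqref{eq:first}, $\bar z_t^1$ is affine in the new Gaussian variable $\bar\zeta$ of $\bar b_{t-1}^1$. Its slope is a nonzero multiple of $\lambda'(\bar z_{t-1}^1)$, which is almost surely nonzero because, inductively, $\bar z_{t-1}^1$ has no atoms. Every variable spanning $\cV_2$ is a function of $\omega$ plus a multiple of $\bar\zeta$, so (B) applies to $\bar h_t^1$. In both cases $\rho>0$ and $\bar z_t^1$ has no atoms.

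In the forward pass, the limit of $\hat h_t$ now contains a new Gaussian variable. Since $\mu_l\neq\delta_0$, (A) applies to the limit of $D\hat h_t$. So $\bar z_t^l$ contains a new Gaussian variable and has no atoms, and (A) applies to $\bar h_t^l$.

In the last layer, (B) applies to $\bar g_t^L=\bar a_t\lambda'(\bar z_t^L)$. In the backward pass, (A) applies first to the limit of $D\hat g_t$ and then to $\bar g_t^{l-1}=\lambda'(\bar z_t^{l-1})\bar b_t^{l-1}$. In every use of (A) for a query, the variables spanning the known subspace precede the new Gaussian variable. Hence $\rho>0$, and the induction is complete.

The forward pass of the trained network at $s$ makes one more query to each Haar matrix. The convergence argument applies to it, even if $\rho=0$. This proves (a).

For (b), $\hat h_t$ is exactly a linear combination of a new Gaussian vector and the $\hat h_j,D\hat g_j$ with $j<t$. Likewise $\hat g_t$ is exactly a linear combination of a new Gaussian vector, the $D\hat h_j$ with $j\le t$, and the $\hat g_j$ with $j<t$. All coefficients converge, and those of the new Gaussian vectors have positive limits. Substituting recursively gives (b).
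\end{proof}

Since $\det\mathsf L(x)$ is a positive constant, on every bounded interval we have
\begin{equation}\label{eq:LL}
\mathsf L(x)\mathsf L(x)^T\succeq cI .
\end{equation}

\subsection{Proof of Theorem \ref{thm:dich}}\label{pf:dich}

\emph{Step 1: the spectral measure of the activations.} Put
\[
\nu_N=\frac1N\sum_i\sum_t(v_i^Th_t)^2\,\delta_{\sigma_i}.
\]
Deleting the singular values in a set $B$ gives the error $\int_Bx^2d\nu_N$. For a measure on $[0,\infty)$, its \emph{symmetrization} is the average of the measure and its reflection. Let $f_N$ and $m$ be the Stieltjes transforms of the symmetrizations of $\nu_N$ and $\mu$.

Let $Y$ be the $2N\times2n$ matrix with columns $(0,\hat h_t)/\sqrt N$ and $(\hat g_t,0)/\sqrt N$, in the order used for $w_j$. Put
\[
\mathbf D=\begin{pmatrix}0&D\\D&0\end{pmatrix},\qquad
\Gamma_N=-\bigoplus_{t=1}^n\chi_t\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
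\mathbf W=\mathbf D+Y\Gamma_NY^T=\begin{pmatrix}0&U^TWV\\V^TW^TU&0\end{pmatrix}.
\]
With $\Theta=\operatorname{diag}(1,-1,\dots,1,-1)$ and $\im z>0$, we have
\begin{equation}\label{eq:FN}
F_N(z):=Y^T(\mathbf D-z)^{-1}Y=\frac1{2N}\sum_j\Big(\frac{w_jw_j^T}{D_j-z}+\frac{\Theta w_jw_j^T\Theta}{-D_j-z}\Big).
\end{equation}
The resolvent identity gives
\begin{equation}\label{eq:krein}
Y^T(\mathbf W-z)^{-1}Y=\Gamma_N^{-1}-\Gamma_N^{-1}\big(\Gamma_N^{-1}+F_N(z)\big)^{-1}\Gamma_N^{-1}.
\end{equation}
The function $f_N(z)$ is the sum of the $n$ odd-numbered diagonal entries of this matrix. For a matrix $A$, write $\im A=(A-A^*)/2i$. If $\im A\succeq\beta I$ with $\beta>0$, then $\|A^{-1}\|\le1/\beta$. Therefore
\begin{equation}\label{eq:finite}
\im F_N(z)\succeq\beta I\quad\Longrightarrow\quad\im f_N(z)\le n\|\Gamma_N^{-1}\|^2/\beta .
\end{equation}

By Lemma \ref{lem:limit}, $\Gamma_N$ converges in probability to an invertible matrix $\Gamma$, and $F_N(z)$ converges in probability to
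\[
F(z)=\frac12\int\Big(\frac{\mathsf L(x)\mathsf L(x)^T}{x-z}+\frac{\Theta\mathsf L(x)\mathsf L(x)^T\Theta}{-x-z}\Big)d\mu(x).
\]
By \eqref{eq:LL},
\begin{equation}\label{eq:ImF}
\im F(z)\succeq c\,\im m(z)\,I .
\end{equation}
Let $f$ be the sum of the odd-numbered diagonal entries of $\Gamma^{-1}-\Gamma^{-1}(\Gamma^{-1}+F)^{-1}\Gamma^{-1}$. Then $f_N(z)\to f(z)$ in probability.

The mass and the support of $\nu_N$ are bounded by constants with probability tending to one. So $\nu_N$ converges weakly in probability to a compactly supported measure $\nu$, whose symmetrization has transform $f$. Since $S$ has rank at most $n$, the empirical law of the $\sigma_i$ converges to $\mu$. As in \eqref{eq:finite}, the bound \eqref{eq:ImF} gives
\begin{equation}\label{eq:main}
\im f(z)\cdot\im m(z)\le C\qquad\text{whenever }\im z>0 .
\end{equation}
In words, training removes the activations from the places where the initial spectrum is dense.

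\emph{Step 2: proof of (i).} Let $Z$ be the set of $x\ge0$ at which $\im m(x+i\eta)\to\infty$. It carries the singular part of $\mu$. By \eqref{eq:main}, $\im f(x+i\eta)\to0$ on $Z$. Hence $\nu(Z)=0$, by Subsection \ref{known:st}.

Let $\Omega$ be the set of $x>0$ at which $\im m(x+i0)$ exists and lies in $(0,\infty)$. The absolutely continuous part of $\mu$ is equivalent to Lebesgue measure on $\Omega$. For almost every $x\in\Omega$, the limit $F=F(x+i0)$ exists, and $\im F\succ0$ by \eqref{eq:ImF}. Then $A=\Gamma^{-1}+F$ is invertible, and
\[
\im\big(\Gamma^{-1}-\Gamma^{-1}A^{-1}\Gamma^{-1}\big)=\Gamma^{-1}A^{-1}(\im F)(A^{-1})^*\Gamma^{-1}\succ0 .
\]
So $\im f(x+i0)>0$ almost everywhere on $\Omega$.

Write $\nu=\nu^*+\nu^\perp$, with $\nu^*\ll\mu$ and $\nu^\perp\perp\mu$. Since $\nu(Z)=0$, the measure $\nu^*$ is the restriction to $\Omega$ of the Lebesgue absolutely continuous part of $\nu$. In particular it has no atoms. Define
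\begin{equation}\label{eq:Lambda}
\Lambda=\int x^2\,d\nu^*(x)=\frac2\pi\int_\Omega x^2\,\im f(x+i0)\,dx .
\end{equation}
The integrand is positive almost everywhere on $\Omega$. So $\Lambda=0$ exactly when $\Omega$ is Lebesgue null, that is, exactly when $\mu$ is singular.

\emph{Step 3: proof of (ii).} Choose a compact set $\mathcal C$ with $\mu(\mathcal C)>1-\varepsilon$ and $\nu^\perp(\mathcal C)=0$. If $\mu$ is singular, we may choose it inside $Z$, using only $\mu$ and $\varepsilon$. Its closed $\eta$-neighborhood $\mathcal C_\eta$ is a finite union of intervals. By weak convergence, $\mathcal C_\eta$ contains more than $(1-\varepsilon)N$ of the $\sigma_i$ with probability tending to one. The error of deleting them is at most $\int_{\mathcal C_\eta}x^2d\nu+o_{\PP}(1)$. As $\eta\downarrow0$, this integral decreases to $\int_{\mathcal C}x^2d\nu\le\Lambda$.

\emph{Step 4: proof of (iii).} Since $\nu^*\ll\mu$, there is $\varepsilon>0$ such that $\mu(B)\le\varepsilon$ implies $\int_Bx^2d\nu^*\le\delta/2$. It suffices to argue along subsequences on which the two weak convergences of Step 1 hold almost surely.

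Let $A_N$ be any unions of at most $k$ intervals, each union containing at most $\varepsilon N$ of the $\sigma_i$. Pass to a further subsequence on which all endpoints converge in $[0,\infty]$. Let $A^\circ$ and $\bar A$ be the unions of the open and of the closed limiting intervals. They differ by finitely many points. Weak convergence gives $\mu(A^\circ)\le\varepsilon$ and
\[
\liminf\int_{A_N^c}x^2d\nu_N\ \ge\ \int_{\bar A^c}x^2d\nu\ \ge\ \Lambda-\int_{A^\circ}x^2d\nu^*\ \ge\ \Lambda-\delta/2 .
\]
The middle inequality uses that $\nu^*$ has no atoms. This proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:MP}}

\emph{Step 1: the error of MP pruning.} Here $\mu$ has density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$, so $\Lambda>0$ by Theorem \ref{thm:dich}(i). Also $m(z)=(-z+\sqrt{z^2-4})/2$. For $|x|<2$ we have $\im m(x+i0)>0$, so \eqref{eq:main} shows that $\nu$ has no singular part on $[0,2)$. At the edge, $\im m(2+i\eta)\ge c\sqrt\eta$ for small $\eta$. Hence $\nu(\{2\})=2\lim_{\eta\downarrow0}\eta\,\im f(2+i\eta)=0$.

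The restriction of $\nu$ to $[0,2]$ is therefore $\nu^*$. Weak convergence now gives $\cE(I_{\rm MP})\to\Lambda$ and $|I_{\rm MP}|/N\to0$.

\emph{Step 2: large gaps are rare.} Fix a small $\varepsilon>0$ and put $K=2n+4$. For an interval $B\subset[\varepsilon,2-\varepsilon]$, let $\#(B)$ count the $D_j$ in $B$. Define $\#'(B)$ in the same way from an independent standard real Gaussian $(N+1)\times(N+1)$ matrix divided by $\sqrt N$. Define $\#_{\mathbb C}(B)$ from a standard complex Gaussian $N\times N$ matrix divided by $\sqrt N$.

Removing a row and a column changes such a count by at most $4$. So $\PP(\#'(B)\le K+4)\ge\PP(\#(B)\le K)$. By Subsection \ref{known:lag},
\begin{equation}\label{eq:hole}
\PP\big(\#(B)\le K\big)^2\le\PP\big(\#_{\mathbb C}(B)\le K+3\big)\le e^{K+3}\,\E e^{-\#_{\mathbb C}(B)}\le Ce^{-cN|B|}.
\end{equation}

\emph{Step 3: the mass of $\nu_N$ is spread out.} Cover $J=[2\varepsilon,2-2\varepsilon]$ by at most $2N+1$ cells $B_k$ of length $1/N$, with centers $x_k\in J$. Let $\mathcal J_k$ index the $K$ entries of $D$ nearest to $x_k$, and put
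\[
\eta_k=\frac1N+\max_{j\in\mathcal J_k}|D_j-x_k|,\qquad
\beta_k=\text{the least eigenvalue of }\sum_{j\in\mathcal J_k}\zeta_j\zeta_j^T .
\]
We work on the event $\|D\|\le3$, whose probability tends to one, and restrict expectations to it. By \eqref{eq:hole}, $\E(N\eta_k)^4\le C$. Since the $\zeta_j$ are independent of $D$, Subsection \ref{known:lag} gives $\E[\beta_k^{-2}\mid D]\le C$. By Markov's inequality and union bounds, with probability tending to one,
\[
\max_k\eta_k\le N^{-0.7},\qquad \min_k\beta_k\ge N^{-0.6},\qquad\max_j\|\zeta_j\|\le\log N .
\]

By Lemma \ref{lem:limit}(b) and \eqref{eq:LL}, also with probability tending to one, $\mathsf L_N$ is $C$-Lipschitz on $[0,3]$ and its least singular value there is at least $c$. Replace $\mathsf L_N(D_j)$ by $\mathsf L_N(x_k)$ in $w_j$. For every $k$ and every unit vector $e\in\R^{2n}$, this gives
\[
\Big(\sum_{j\in\mathcal J_k}(e^Tw_j)^2\Big)^{1/2}\ge c\sqrt{\beta_k}-C\eta_k\log N\ge\frac c2\sqrt{\beta_k}
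\]
for large $N$. Keeping only the terms $j\in\mathcal J_k$ in \eqref{eq:FN}, we obtain
\[
\im F_N(x_k+i\eta_k)\succeq\frac1{4N\eta_k}\sum_{j\in\mathcal J_k}w_jw_j^T\succeq\frac{c\beta_k}{N\eta_k}I .
\]
Since $\eta_k\ge1/N$, it follows from \eqref{eq:finite} that, with probability tending to one, for all $k$,
\[
\nu_N(B_k)\le4\eta_k\,\im f_N(x_k+i\eta_k)\le\frac CN\cdot\frac{(N\eta_k)^2}{\beta_k}.
\]
We have $\E[(N\eta_k)^4\beta_k^{-2}]\le C$. Hence $N\sum_k\nu_N(B_k)^2$ is bounded in probability.

\emph{Step 4: conclusion.} If $|I|\le r_N$, the retained singular values in $J$ lie in at most $r_N$ cells. By the Cauchy--Schwarz inequality, these cells have total mass at most
\[
\Big(r_N\sum_k\nu_N(B_k)^2\Big)^{1/2}=o_{\PP}(1),
\]
uniformly in $I$. Therefore
\[
\min_{|I|\le r_N}\cE(I)\ge\int_Jx^2d\nu_N-o_{\PP}(1)=\int_Jx^2d\nu^*-o_{\PP}(1).
\]
The last integral tends to $\Lambda$ as $\varepsilon\downarrow0$. \qed

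\subsection{Proof of Corollary \ref{cor:round}}

Rounding changes only the matrices $D_l$, moves each entry by at most $1/q$, and keeps the entries positive. So Assumption 2 still holds. If $\|D_l\|\le3$, the rounded matrix has at most $3q$ distinct entries. Theorem \ref{thm:exact} then gives $r\le6nq$ and zero pruning error.

If $q_N\to\infty$, rounding does not change the limiting laws $\mu_l$. By Lemma \ref{lem:limit}(a), it does not change the limit of $X(s,\alpha)$. \qed

\end{document}
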